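\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\def\1{\mathbf 1}
\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\mP{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\Var{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title{The almost sure rate of synchronous push-sum on bounded degree graphs
has the order of the spectral gap for every proportion $q\neq 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In synchronous push-sum gossip every agent sends a proportion $q$ of its mass
to an independently chosen neighbor in each round. Gerencs\'er and Kornyik
bounded the almost sure convergence exponent from above in terms of the
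spectral gap. We prove a lower bound of the same order. For every
$q\in(0,1)$ other than $1/2$, the exponent of uniform gossip on a connected
graph is at least $-C$ times the gap, where $C$ depends only on $q$ and the
maximal degree. For vertex-transitive graphs, and for regular graphs with a
loop at each vertex, $C$ depends on $q$ alone. On these networks the spectral
upper bound can thus be improved by at most a constant factor. At $q=1/2$ the
statement fails.
\end{abstract}

\section{Introduction}

Gossip algorithms compute the average of values stored on a network by
repeated random exchanges between neighbors \cite{boyd}. When messages travel
in one direction only, the update matrices are not doubly stochastic and a
linear iteration misses the average. The push-sum scheme \cite{kempe}, also
developed as weighted gossip \cite{benezit}, corrects this by running the same
updates on a vector of weights and reading out ratios.

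The almost sure (a.s.) convergence rate of push-sum is given by a Lyapunov
exponent of the product of the updates \cite{GG}. Such exponents are hard to
evaluate, so attention has turned to estimates. The second moment method of
\cite{iutzeler} and \cite{G22} gives an upper bound through the Kronecker
square of one update. For synchronous gossip, Gerencs\'er and Kornyik
\cite{GK} replaced it by functions of the spectrum of the network. They later
treated correlated messages \cite{GK25} and Markovian schedules \cite{GK26}.

These estimates are one-sided, and their quality has been assessed by
simulation. They leave open whether on some large networks the algorithm is
faster than predicted by an unbounded factor. The mean of the updates bounds
the \emph{moments} of the error from below, see \cite[Remark 1]{GK26}, but
moments can be carried by rare realizations. Lower bounds for products of
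nonnegative matrices, such as those in \cite{PJ}, do not apply either, as the
error evolves by matrices with entries of both signs. Cancellation does occur:
with proportion $1/2$, gossip can reach exact consensus in finite time
\cite{shi}.

We show that for all other proportions, cancellation gains at most a constant
factor on bounded degree graphs and on several classes of unbounded degree.
The result holds at each fixed $q\ne1/2$ and for graphs of every size, from
expanders to cycles. It is a special case of a bound for reversible networks
with comparable stationary weights and at least polynomial gap. In that bound
one further parameter measures how far the network is from having an almost
bipartite piece.

The proof works on the time scale $\log N/g$, where $g$ is the gap. On this
scale, losses that are polynomial in the number $N$ of agents are affordable.
We first find vertices at which a perturbation survives that long. Then we
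show that no initial vector can be averaged out without random perturbations
arising at those vertices. Several standard tools enter. The weighted energy
identity and the variance bound of Lemma \ref{lem:moment} are of the kind used
in \cite{touri} and \cite{FH}. The use of Dirichlet eigenvalues of small sets
follows \cite{GMT}, the dyadic truncation is that of \cite{BCLS}, and the
entropy estimate is the usual change of measure from large deviation theory.

Section \ref{sec:main} defines the model and states the results. Section
\ref{sec:tools} collects the lemmas used for the proofs in Section
\ref{sec:proofs}. Section \ref{sec:ex} contains exactly solvable examples, and
Section \ref{sec:conc} lists what remains open.

\section{Main results}\label{sec:main}

Let $P=(p_{ij})$ be an irreducible stochastic matrix on $[N]=\{1,\dots,N\}$,
$N\ge2$, and let $0<q<1$. At time $t\geq1$ agent $i$ chooses a recipient
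$\beta_i(t)$ with $\mP(\beta_i(t)=j)=p_{ij}$. All these choices are
independent. As in \cite{GK}, put
\[
K(t)=(1-q)I+q\sum_i e_ie_{\beta_i(t)}^\top,\qquad H(t)=K(1)\cdots K(t),\qquad
P_q=\mE K(t)=(1-q)I+qP.
\]
The values and weights are $x(t)^\top=x(0)^\top H(t)$ and
$w(t)^\top=\1^\top H(t)$, and agent $i$ estimates $\bar x=\1^\top x(0)/N$ by
$x_i(t)/w_i(t)$.

Let $J=\1\1^\top/N$. The matrix $(I-J)H(t)$ is the product of the i.i.d.\
matrices $(I-J)K(s)$. By the Furstenberg--Kesten theorem \cite{FK},
\[
\gamma:=\lim_t\frac1t\,\mE\log\|(I-J)H(t)\|=\lim_t\frac1t\log\|(I-J)H(t)\|
\in[-\infty,0]\quad\text{a.s.}
\]
This is the true rate of the algorithm: for Lebesgue almost every $x(0)$,
\[
\lim_t\frac1t\log\max_i\Big|\frac{x_i(t)}{w_i(t)}-\bar x\Big|=\gamma
\quad\text{a.s.}
\]
Indeed, $x(t)^\top-\bar x\,w(t)^\top=x(0)^\top(I-J)H(t)$, which has exponent
$\gamma$ for almost every $x(0)$ by Oseledets' theorem, see
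\cite[(20)]{GG}. Moreover $w_i(t)\le N$, and $1/\min_iw_i(t)$ is a.s.\
subexponential by \cite[Lemma 10]{G22}.

We assume throughout that $P$ is reversible, $\pi_ip_{ij}=\pi_jp_{ji}$, and we
normalize by $\max_i\pi_i=1$. For symmetric $P$ this means $\pi=\1$. The
eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, and
$g=1-\lambda_2$ is the spectral gap. For $f\in\{-1,0,1\}^N$ let
\[
B(f)=\sum_{i,j}\pi_ip_{ij}\,\mathbb I\{f_i+f_j\ne0\},\qquad
b=\min\Big\{1,\ \min_{f:\,B(f)>0}B(f)\Big\}.
\]
Thus $b$ is an unnormalized version of the bipartiteness measure of \cite{DR}.
It is small only if some set of agents is almost, but not exactly, a bipartite
component of the network.

\begin{theorem}\label{thm:main}
Let $q\in(0,1)\setminus\{1/2\}$ and $\kappa\ge1$. There is a constant
$C=C(q,\kappa)$ such that for every $N\geq 2$ and every irreducible reversible
$P$ with
\begin{equation}\label{eq:ass}
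\min_i\pi_i\ge1/\kappa\qquad\text{and}\qquad g\ge N^{-\kappa}
\end{equation}
we have
\begin{equation}\label{eq:main}
-\frac{C}{b}\,g\ \le\ \gamma\ \le\ \frac12\log\big(1-2q(1-q)g\big)\ \le\
-q(1-q)g .
\end{equation}
\end{theorem}

The new statement is the lower bound. Since
$1-2q(1-q)g=(1-q)^2+2q(1-q)\lambda_2+q^2$, for symmetric $P$ the upper bound
is that of \cite[Theorem 1]{GK}.

By \emph{uniform gossip} on a graph without multiple edges we mean that each
agent chooses uniformly among its neighbors. A loop makes an agent one of its
own neighbors.

\begin{cor}\label{cor:graphs}
Let $q\in(0,1)\setminus\{1/2\}$. Then $-Cg\le\gamma\le-q(1-q)g$ in each of
the following cases.
\begin{enumerate}
\item[(a)] Uniform gossip on a connected graph of maximal degree at most
$\Delta$, with $C=C(q,\Delta)$.
\item[(b)] Uniform gossip on a connected regular graph with a loop at every
vertex, with $C=C(q)$.
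\item[(c)] Uniform gossip on a connected simple vertex-transitive graph, with
$C=C(q)$.
\item[(d)] $P$ is symmetric and irreducible, $g\ge N^{-3}$ and
$\lambda_N>-1$, with $C=C(q)/(1+\lambda_N)$.
\end{enumerate}
\end{cor}

\begin{remark}
In these cases every valid upper bound on $\gamma$ is at least $-Cg$. So no
refinement of the bound in \eqref{eq:main}, whatever information about the
network it uses, can improve it by a factor larger than $C/(q(1-q))$. This
applies in particular to the Kronecker square bound of \cite{G22} and to
\cite[Theorem 2]{GK}.
\end{remark}

\section{Tools}\label{sec:tools}

From now on $q\ne1/2$ and \eqref{eq:ass} holds. The letters $c,C$ denote
positive constants that depend only on $q,\kappa$ and may change from line to
line. We write $K,\beta_i$ for a generic step. Products and powers of vectors
are taken entrywise. Put
\begin{gather*}
\langle y,z\rangle=\sum_i\pi_iy_iz_i,\qquad \|y\|_2^2=\langle y,y\rangle,\qquad
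M(y)=\frac{\langle\1,y\rangle}{\langle\1,\1\rangle},\\
D_i(y)=\sum_kp_{ik}(y_i-y_k)^2,\qquad
\cE(y)=\langle y,(I-P)y\rangle=\frac12\sum_i\pi_iD_i(y).
\end{gather*}
We let the updates act on column vectors, and study
\[
y(t)=K(t)y(t-1),\qquad\text{that is,}\qquad
y_i(t)=(1-q)y_i(t-1)+q\,y_{\beta_i(t)}(t-1).
\]
For fixed $t$, the vector $y(t)$ has the law of $H(t)y(0)$.

Let $\cA$ be the space of vectors $a$ with $a_i+a_k=0$ whenever $p_{ik}>0$.
It is one-dimensional if the network is bipartite, and trivial otherwise.
Every realization of $K$ satisfies $K\1=\1$ and $Ka=(1-2q)a$ for $a\in\cA$.
We measure disagreement by the seminorm
\[
|y|_W=\min_{z\in W}\|y-z\|_\infty,\qquad W=\mR\1+\cA .
\]
As $KW=W$ and $K$ is stochastic, $|y(t)|_W$ is nonincreasing in $t$. For
$z\in W$ and $p_{ik}>0$ we have $z_i+z_k=2M(z)$, hence
\begin{equation}\label{eq:edge}
|y_i+y_k-2M(y)|\le4|y|_W\qquad\text{if }p_{ik}>0 .
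\end{equation}
The vectors in $W$ are constant on $[N]$, or on each of the two sides of the
bipartition. Each of these sets has $\pi$-weight at least $N/(2\kappa)$.
Therefore
\begin{equation}\label{eq:max}
\max_iy_i\le2|y|_W+2\kappa\langle\1,y\rangle/N\qquad\text{if }y\ge0 .
\end{equation}
The eigenvalues of the matrix of a map $i\mapsto\beta_i$ are zero or roots of
unity. So each eigenvalue of $K$ has modulus at least $\min\{1-q,|1-2q|\}>0$.
In particular $K$ is invertible, and $y(0)\notin W$ implies $y(t)\notin W$.

We start with second moments. The identity
\begin{equation}\label{eq:convex}
((1-\alpha)u+\alpha u')^2=(1-\alpha)u^2+\alpha u'^2-\alpha(1-\alpha)(u-u')^2
\end{equation}
gives
\begin{equation}\label{eq:energy}
\mE(Ky)_i^2=(P_q(y^2))_i-q(1-q)D_i(y),\qquad
\mE\|Ky\|_2^2=\|y\|_2^2-2q(1-q)\cE(y).
\end{equation}
We will also need updates in which the proportion depends on the edge.

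\begin{lemma}\label{lem:moment}
Let $\mu\ge0$ be a vector with support $A$. For $i\in A$ let
$\alpha_{ik}\in[0,q]$ be such that $\alpha_{ik}=0$ for $k\notin A$, and such
that $\mu_ip_{ik}\alpha_{ik}$ is symmetric on $A\times A$. Define
$K^\alpha(t)$ on $\mR^A$ by
\[
(K^\alpha(t)y)_i=y_i+\alpha_{i,\beta_i(t)}(y_{\beta_i(t)}-y_i).
\]
Then for $j\in A$ and $t\ge0$ the variable
$Z=\mu^\top K^\alpha(t)\cdots K^\alpha(1)e_j$ satisfies
\[
\mE Z=\mu_j,\qquad \Var Z\le\frac q{1-q}\,\mu_j\max_i\mu_i .
\]
\end{lemma}

\begin{proof}
By the symmetry assumption $\mu^\top\mE K^\alpha=\mu^\top$. Thus $Z$ is a
martingale in $t$, and by \eqref{eq:convex}
\[
\mu^\top (y^2)-\mE\,\mu^\top\big((K^\alpha y)^2\big)
=\sum_{i,k}\mu_ip_{ik}\alpha_{ik}(1-\alpha_{ik})(y_i-y_k)^2 .
\]
The $\beta_i$ are independent, so
$\Var(\mu^\top K^\alpha y)\le\sum_{i,k}\mu_i^2p_{ik}\alpha_{ik}^2(y_i-y_k)^2$.
This is at most $\frac q{1-q}\max_i\mu_i$ times the previous expression.
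Summing over the steps, the differences telescope to at most
$\mu^\top (e_j^2)=\mu_j$.
\end{proof}

Recall the Paley--Zygmund inequality,
$\mP(X\ge\mE X/2)\ge(\mE X)^2/(4\mE X^2)$ for $X\ge0$. Taking $\mu=\pi$ and
$\alpha\equiv q$ in the lemma, we obtain a constant $c_0=c_0(q,\kappa)>0$ such
that for $y(0)=e_j$ and all $t\geq 0$
\begin{equation}\label{eq:mass}
\mE\langle\1,y(t)\rangle\le1,\qquad \mE\langle\1,y(t)\rangle^2\le C,\qquad
\mP\Big(\langle\1,y(t)\rangle\ge\frac1{2\kappa}\Big)\ge c_0 .
\end{equation}

The next lemma shows that a single step rarely cancels much. It depends
crucially on $q\ne1/2$.

\begin{lemma}\label{lem:loss}
For every $y(0)\notin W$ and $T\ge1$,
\[
\mE\max_{1\le t\le T}\log\frac{|y(t-1)|_W}{|y(t)|_W}\le C\log(NT).
\]
\end{lemma}

\begin{proof}
Let $r=(1-q)/2$ and let $m\ge1$ be an integer. We first show that for a fixed
$z$ with $\|z\|_\infty=1$
\begin{equation}\label{eq:small}
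\mP\big(\|Kz\|_\infty<|1-2q|\,r^m\big)\le e^{-m/(2\kappa)} .
\end{equation}
For $q<1/2$ the event is empty, since $\|Kz\|_\infty\ge1-2q$.

Let $q>1/2$ and $U=\{i:|z_i|\ge r^m\}$. Call $(i,k)$ \emph{forbidden} if
$k\in U$ and $|z_k|\ge|z_i|$. If $(i,\beta_i)$ is forbidden, then
$|(Kz)_i|\ge(2q-1)r^m$. So on the event in \eqref{eq:small} no forbidden pair
is chosen. On that event, $|z_i|\ge r^l$ with $l<m$ also implies
\[
|z_{\beta_i}|\ge q|z_{\beta_i}|\ge(1-q)r^l-r^m\ge r^{l+1}.
\]
Follow the map $i\mapsto\beta_i$ for $m$ steps from a vertex with $|z_i|=1$.
The path stays in $U$, and $|z|$ strictly decreases along it. Hence the event
is empty unless $|U|>m$.

If $i$ or $k$ is in $U$, then at least one of $(i,k)$ and $(k,i)$ is
forbidden. By reversibility, when $|U|>m$,
\[
\sum_{(i,k)\text{ forbidden}}p_{ik}\ \ge\sum_{(i,k)\text{ forbidden}}\pi_ip_{ik}
\ \ge\ \frac12\sum_{i\in U}\pi_i\ \ge\ \frac m{2\kappa}.
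\]
Now \eqref{eq:small} follows from the independence of the $\beta_i$.

Next fix $y\notin W$. Let $z^*\in W$ agree with $Ky$ at vertex $1$ and, in the
bipartite case, at one fixed vertex of the other side. Then
$\|Ky-z^*\|_\infty\le2|Ky|_W$, and $z^*$ has at most $N^2$ possible values.
The action of $K$ on $W$ is deterministic and invertible. So for each of these
values there is a deterministic $z\in y+W$ with $Kz=Ky-z^*$, and
$\|z\|_\infty\ge|y|_W$. A union bound and \eqref{eq:small} give
\[
\mP\Big(|Ky|_W<\tfrac12|1-2q|\,r^m|y|_W\Big)\le N^2e^{-m/(2\kappa)} .
\]
Apply this conditionally at each of the $T$ steps, take a union bound, and sum
the resulting tail estimate over $m$.
\end{proof}

To keep track of the randomness that enters the process, let $(\beta_i'(t))$
be an independent copy of the array $(\beta_i(t))$. It has no effect on
$y(t)$. We say that there is a \emph{$\delta$-split} at $i$ at time $t$ if
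\[
|y_{\beta_i(t)}(t-1)-y_{\beta'_i(t)}(t-1)|\ge\delta .
\]
For $S\subseteq[N]$ let $\tau(S,\delta)$ be the first time of a $\delta$-split
at a vertex of $S$. We will use that independent events with probabilities
$s_1,s_2,\dots$ have a union of probability at least
\begin{equation}\label{eq:union}
1-e^{-\sum s_i}\ge\tfrac12\min\Big\{1,\sum s_i\Big\}.
\end{equation}

\begin{lemma}\label{lem:swap}
Let $\tau=\tau(S,\delta)$ and $T\geq 1$. On $\{\tau\le T\}$ let $i$ be the
smallest vertex of $S$ with a $\delta$-split at time $\tau$. Let $\tilde y$ be
the process obtained by using $\beta_i'(\tau)$ in place of $\beta_i(\tau)$,
with $\tilde y=y$ on $\{\tau>T\}$. Then $\tilde y$ has the same law as $y$. On
$\{\tau\le T\}$,
\[
\tilde y(t)-y(t)=\theta\,K(t)\cdots K(\tau+1)e_i\qquad(t\ge\tau),
\]
where $|\theta|\ge q\delta$. Given the choices up to time $\tau$, which
determine $i$ and $\theta$, the later updates are i.i.d.\ copies of $K$.
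\end{lemma}

\begin{proof}
For fixed $t$ and $j$, exchanging $\beta_j(t)$ and $\beta_j'(t)$ preserves the
joint law of the two arrays. It also leaves the event $\{\tau=t,\ i=j\}$
invariant. These events are disjoint, so the exchange at $(\tau,i)$ preserves
the joint law as well. The rest follows from linearity and the strong Markov
property.
\end{proof}

The last lemma says that substantial averaging is unlikely without splits.
This is the only place where $b$ enters.

\begin{lemma}\label{lem:split}
For every $y(0)$, $T\ge1$ and $\delta>0$,
\[
\mP\big(|y(T)|_W<|y(0)|_W-2NT\delta\big)\le\frac5b\,
\mP\big(\tau([N],\delta)\le T\big).
\]
\end{lemma}

\begin{proof}
Consider one step from a fixed $y$, and call it a \emph{drop} if
$|Ky|_W<|y|_W-2N\delta$. Let $s_i$ be the probability of a $\delta$-split at
$i$, and let $s=\sum_is_i$. We claim that if $2s<b$, then a drop has
probability at most $s$.

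Sort the entries of $y$, and cut the list at each gap of length at least
$\delta$. Let $z_i$ be the smallest value in the block of $y_i$. Then
$\|z-y\|_\infty\le N\delta$, and $z_k\ne z_l$ implies $|y_k-y_l|\ge\delta$.
Let $z_i'$ be a most likely value of $z_{\beta_i}$. We have
\[
\mP(z_{\beta_i}\ne z_i')\le\mP(z_{\beta_i}\ne z_{\beta_i'})\le s_i .
\]
Put $a=z-z'$. If $z_k=z_i'$ and $z_i=z_k'$, then $a_i+a_k=0$. By
reversibility, the pairs with $a_i+a_k\ne0$ therefore have total weight
$\sum\pi_ip_{ik}\le2s<b$.

For $u>0$ let $f_i=\mathrm{sign}(a_i)\,\mathbb I\{|a_i|\ge u\}$. Then
$B(f)<b$, so $B(f)=0$. This forces $a\in\cA$. Indeed, a pair with $p_{ik}>0$
and $a_i+a_k\neq0$ would give $B(f)>0$ for $u=\max\{|a_i|,|a_k|\}$.

With probability at least $1-s$ we have $z_{\beta_i}=z_i'$ for all $i$. Then
$Kz=z-qa$, so
\[
|Ky|_W\ge|Kz|_W-N\delta=|z|_W-N\delta\ge|y|_W-2N\delta .
\]
This proves the claim.

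For any value of $s$, a drop thus has probability at most
$\frac2b\min\{1,s\}$. By \eqref{eq:union} this is at most $4/b$ times the
probability of a $\delta$-split somewhere. With $\tau=\tau([N],\delta)$ we get
\[
\mP(\tau\ge t,\text{ drop at step }t)\le\tfrac4b\,\mP(\tau=t).
\]
Hence a drop occurs in the first $T$ steps with probability at most
$(1+4/b)\,\mP(\tau\le T)$. The event in the lemma requires such a drop, and
$b\le1$.
\end{proof}

\section{Proofs}\label{sec:proofs}

Two propositions lead to Theorem \ref{thm:main}. The first provides many
vertices at which a perturbation survives for a time of order $\log N/g$.

\begin{prop}\label{prop:persist}
There are $c_1,c_2,g_0>0$, depending only on $q,\kappa$, with the following
property. Suppose $g\le g_0$, and put
\[
\ell=\lfloor1/g\rfloor,\qquad n=\lfloor c_1\log N\rfloor,\qquad T=n\ell .
\]
Call $j$ \emph{persistent} if $\mP(|y(T)|_W\ge N^{-2})\ge c_2$ when
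$y(0)=e_j$. Then $n\ge1$, and there is a vector $h\ge0$ with
\[
\|h\|_2=1,\qquad\cE(h)\le\frac1{200},\qquad
\sum_{j\text{ not persistent}}\pi_jh_j^2\le\frac1{10}.
\]
\end{prop}

\begin{proof}
We will choose a large $\Lambda\ge1$, then a small $c_1\le1/20$, and finally a
small $g_0$. The constants $c,C$ do not depend on these three choices. Since
$N\ge g_0^{-1/\kappa}$, we may take $N$ as large as needed. We also assume
$48\Lambda g\le1/200$. In particular $g\ell\ge1/2$ and $(1-g)^{-\ell}\le4$.
We distinguish two cases, according to whether the network has a small trap.

\medskip\noindent
\emph{Case 1: $\cE(f)\ge\Lambda g\|f\|_2^2$ for all $f\ge0$ with at most
$\sqrt N$ nonzero entries.}

We first show that a perturbation spreads out quickly. Let $y\ge0$ be nonzero,
and put $Z=\langle\1,y\rangle$ and $u=\kappa Z/\sqrt N$. At most $\sqrt N$
entries of $y$ exceed $u$, so
\[
\cE(y)\ge\cE((y-u)_+)\ge\Lambda g\|(y-u)_+\|_2^2
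\ge\Lambda g\big(\|y\|_2^2-2\kappa Z^2/\sqrt N\big).
\]
Let $y(0)=e_j$ and $\varphi_t=\mE\|y(t)\|_2^2$. By \eqref{eq:energy} and
\eqref{eq:mass},
\[
\varphi_{t+1}\le\varphi_t-2q(1-q)\Lambda g\,(\varphi_t-CN^{-1/2}).
\]
As $\varphi_0\le1$, for all $k\ge0$ we obtain
\begin{equation}\label{eq:nash}
\varphi_{k\ell}\le e^{-q(1-q)\Lambda k}+CN^{-1/2}.
\end{equation}

Let $Pv=\lambda_2v$ with $\|v\|_2=1$, and put $\lambda=1-qg$, so that
$P_qv=\lambda v$. We take $h=|v|$, for which $\cE(h)\le\cE(v)=g$. Define
\[
\omega=g\sum_{t\ge0}(1-g)^tP_q^t(v^2),\qquad Q(y)=\langle\omega,y^2\rangle .
\]
Jensen's inequality gives $P_q^t(v^2)\ge\lambda^{2t}v^2$. From this and the
definition,
\[
\omega\ge v^2/3,\qquad P_q\omega\le\omega/(1-g),\qquad
\langle\1,\omega\rangle=1 .
\]
Consider the vertices $j$ with
\begin{equation}\label{eq:good}
\omega_j\le20v_j^2\qquad\text{and}\qquad\pi_jv_j^2\ge\frac1{20N}.
\end{equation}
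Each condition fails on a set of $\pi v^2$-weight at most $1/20$. It is
therefore enough to show that every $j$ satisfying \eqref{eq:good} is
persistent. Fix such a $j$ and let $y(0)=e_j$.

Write $D^\omega(y)=\sum_i\pi_i\omega_iD_i(y)$. By \eqref{eq:energy} and
reversibility, and by the independence of the $\beta_i$,
\begin{gather*}
\mE Q(Ky)\le\frac{Q(y)}{1-g}-q(1-q)D^\omega(y),\\
\Var\langle v,Ky\rangle\le q^2\sum_i\pi_i^2v_i^2D_i(y)\le3q^2D^\omega(y).
\end{gather*}
By the first inequality, over $\ell$ steps started from $y$ the expected sum
of $D^\omega$ is at most $4Q(y)/(q(1-q))$. Now
$\lambda^{-t}\langle v,y(t)\rangle$ is a martingale, and
$\lambda^{-\ell}\le4$. So by the second inequality,
$Y_k=\lambda^{-k\ell}\langle v,y(k\ell)\rangle$ satisfies
\begin{equation}\label{eq:Yvar}
\mE\big[(Y_{k+1}-Y_k)^2\,\big|\,y(k\ell)\big]\le C\,16^k\,Q(y(k\ell)).
\end{equation}
We have $Y_0=\pi_jv_j$ and $Q(e_j)=\pi_j\omega_j\le20\kappa Y_0^2$. The
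Paley--Zygmund inequality for $|Y_1|$ yields
\[
\mP(|Y_1|\ge|Y_0|/2)\ge c'
\]
for some $c'=c'(q,\kappa)>0$.

For the later increments we use $Q(y)\le\|y\|_\infty\langle\omega,y\rangle$,
which is valid as $y(t)\ge0$. We also have
\[
\mE\|y(k\ell)\|_\infty\le\sqrt{\kappa\varphi_{k\ell}},\qquad
\mE\langle\omega,y(k\ell)\rangle=\pi_j(P_q^{k\ell}\omega)_j\le
20\kappa\,4^kY_0^2 .
\]
Together with \eqref{eq:nash}, \eqref{eq:Yvar} and the Cauchy--Schwarz
inequality, these give
\[
\mE|Y_n-Y_1|\le C|Y_0|\sum_{k=1}^{n-1}8^k
\big(e^{-q(1-q)\Lambda k/4}+N^{-1/8}\big).
\]
Note that $8^n\le N^{1/9}$. We fix $\Lambda$ so large that for large $N$ the
right-hand side is at most $c'|Y_0|/8$. By Markov's inequality,
$|Y_n|\ge|Y_0|/4$ with probability at least $c'/2$.

Since $\lambda_2\ne\pm1$, the vector $v$ is orthogonal to $W$. Hence
$|\langle v,y\rangle|\le\sqrt N\,|y|_W$. On the event just found, for large
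$N$,
\[
|y(T)|_W\ge N^{-1/2}\,4^{-n-1}|Y_0|\ge4^{-n-1}(20\kappa)^{-1/2}N^{-1}\ge N^{-2}.
\]
This settles Case 1.

\medskip\noindent
\emph{Case 2: some $f^*\ge0$ with at most $\sqrt N$ nonzero entries has
$\cE(f^*)<\Lambda g\|f^*\|_2^2$.}

We first flatten $f^*$. For $k\in\mathbb Z$ put
\[
f^{(k)}=\min\{(2^{-k}f^*-1)_+,1\},\qquad V_k=\sum_{i:\,f_i^*\ge2^k}\pi_i .
\]
The vectors $2^kf^{(k)}$ are nondecreasing functions of $f^*$ and add up to
$f^*$. Hence $\sum_k4^k\cE(f^{(k)})\le\cE(f^*)$. Also
$\sum_k4^kV_k\ge\|f^*\|_2^2/3$. It follows that
\[
\sum_k4^k\Big(V_{k+1}-\frac{V_k}8-\frac{\cE(f^{(k)})}{48\Lambda g}\Big)
\ge\frac18\sum_k4^kV_k-\frac{\|f^*\|_2^2}{48}>0 .
\]
Choose $k$ for which the summand is positive. Let $f=f^{(k)}$, and let $A$ be
its support. As $\|f\|_2^2\ge V_{k+1}$, we have
\begin{equation}\label{eq:flat}
0\le f\le1,\qquad\|f\|_2^2\le|A|\le\sqrt N,\qquad
\sum_{i\in A}\pi_i\le8\|f\|_2^2,\qquad\cE(f)\le48\Lambda g\|f\|_2^2 .
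\end{equation}
We take $h=f/\|f\|_2$ and $\mu=\pi h^2$. Then $\cE(h)\le1/200$, and $\mu$ is a
probability vector.

For $i\in A$ let $\alpha_{ik}=q\min\{1,h_k^2/h_i^2\}$. This choice meets the
conditions of Lemma \ref{lem:moment}. Consider the random probability vectors
\[
\rho^\top=\mu^\top K(1)\cdots K(T),\qquad
\tilde\rho^\top=\mu^\top K^\alpha(1)\cdots K^\alpha(T).
\]
Given all the $\beta_i(t)$, they are the laws at time $T$ of two walks started
from $\mu$. A walk at $i$ moves in step $t$ to $\beta_i(t)$ with probability
$q$, respectively $\alpha_{i,\beta_i(t)}$, and otherwise stays.

The relative entropy of $\tilde\rho$ with respect to $\rho$ is at most that of
the corresponding laws of the starting point and the sequence of decisions. We
compute the latter by the chain rule. A single decision contributes at most
$(q-\alpha)^2/(q(1-q))$. After averaging over the $\beta$, the position of the
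second walk before step $t$ has law $\mu$ and is independent of the choices
$\beta_i(t)$. Finally,
$\mu_i(q-\alpha_{ik})^2\le4q^2\pi_i(h_i-h_k)_+^2$. Altogether,
\[
\mE\sum_j\tilde\rho_j\log\frac{\tilde\rho_j}{\rho_j}
\le T\sum_{i\in A}\sum_k\mu_ip_{ik}\frac{(q-\alpha_{ik})^2}{q(1-q)}
\le\frac{4q}{1-q}\,T\,\cE(h)\le C\Lambda n .
\]
The $j$th term on the left is at least $-\rho_j$. Hence the numbers
$R_j=\mE\,\tilde\rho_j\log^+(\tilde\rho_j/\rho_j)$ have sum at most
$R:=C\Lambda n+1$.

Consider the vertices $j$ with $f_j^2\ge1/200$ and $R_j\le25R\mu_j$. By
\eqref{eq:flat} and the bound on $\sum_j R_j$, each condition fails on a set of
$\mu$-weight at most $1/25$. It remains to show that every such $j$ is
persistent.

We have $\max_i\mu_i\le200\kappa\mu_j$ and $\mu_j\ge1/(200\kappa\sqrt N)$. By
Lemma \ref{lem:moment}, with the order of the steps reversed, and the
Paley--Zygmund inequality,
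\[
\mP(\tilde\rho_j\ge\mu_j/2)\ge c''
\]
for some $c''=c''(q,\kappa)>0$. With $R'=100R/c''$, Markov's inequality gives
\[
\mP\big(\tilde\rho_j\ge\mu_j/2,\ \log(\tilde\rho_j/\rho_j)\ge R'\big)
\le\frac{2R_j}{\mu_jR'}\le\frac{c''}2 .
\]
We fix $c_1$ so small that $R'\le\frac18\log N+C$. Then for large $N$, with
probability at least $c''/2$,
\[
\max_i\,(H(T)e_j)_i\ge\rho_j\ge e^{-R'}\mu_j/2\ge N^{-3/4}.
\]
By \eqref{eq:mass}, $\langle\1,H(T)e_j\rangle\le N^{1/8}$ with probability at
least $1-N^{-1/8}$. When both events occur, \eqref{eq:max} gives
\[
|H(T)e_j|_W\ge\tfrac12\big(N^{-3/4}-2\kappa N^{-7/8}\big)\ge N^{-2}
\]
for large $N$. So the proposition holds with $c_2=\min\{c'/2,c''/4\}$.
\end{proof}

The second proposition passes from these special initial vectors to all
initial vectors. Its proof argues in two directions. If $y$ is averaged out
quickly, then splits occur, and they make the final mean random. But then
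splits at persistent vertices must be rare, and this makes the final mean
predictable.

\begin{prop}\label{prop:trial}
Let $g\le g_0$, and let $T$ be as in Proposition \ref{prop:persist}. There is
$\eta\in[N^{-C},1/2]$ such that for every $y(0)\notin W$
\[
\mP\big(|y(T)|_W\ge\eta\,|y(0)|_W\big)\ge c\,b .
\]
\end{prop}

\begin{proof}
Normalize so that $|y(0)|_W=1$, and set
\[
\delta_1=\frac1{8NT},\qquad\delta_2=\frac{q\delta_1}{4\kappa N},\qquad
\delta_3=\frac{\delta_2}{2T},\qquad\eta=\frac{q\delta_3}{2N^2}.
\]
By \eqref{eq:ass} we have $T\le N^{\kappa+1}$, so $\eta\ge N^{-C}$. Let
$\varepsilon=\mP(|y(T)|_W\ge\eta)$. We may assume $\varepsilon<1/2$.

\medskip\noindent
\emph{Step 1: the final mean is not concentrated.}
With probability more than $1/2$ we have $|y(T)|_W<3/4=1-2NT\delta_1$. By
Lemma \ref{lem:split}, $\mP(\tau([N],\delta_1)\le T)\ge b/10$.

Apply Lemma \ref{lem:swap} with $S=[N]$ and $\delta=\delta_1$, and then
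\eqref{eq:mass} to the steps after the split. With probability at least
$c_0b/10$,
\[
|M(\tilde y(T))-M(y(T))|\ge\frac{q\delta_1}{2\kappa N}=2\delta_2 .
\]
The two means have the same law. Therefore
\begin{equation}\label{eq:anti}
\mP\big(|M(y(T))-u|\ge\delta_2\big)\ge\frac{c_0b}{20}\qquad
\text{for every }u\in\mR .
\end{equation}

\medskip\noindent
\emph{Step 2: splits at persistent vertices are rare.}
Let $i$ be persistent and $\tau=\tau(\{i\},\delta_3)$. Apply Lemma
\ref{lem:swap} with $S=\{i\}$. With probability at least
$c_2\,\mP(\tau\le T)$,
\[
|\tilde y(\tau+T)-y(\tau+T)|_W\ge q\delta_3N^{-2}=2\eta .
\]
On this event one of the two processes has seminorm at least $\eta$ at time
$\tau+T$, and by monotonicity also at time $T$. Hence
$\mP(\tau\le T)\le2\varepsilon/c_2$.

For $k\in[N]$ let $F_{ik}$ be the event that
$|y_{\beta_i(t)}(t-1)-y_k(t-1)|\ge\delta_3$ for some $1\le t\le T$. Condition
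on the whole array $\beta$. Then the $\delta_3$-splits at $i$ at different
times are independent, with probabilities
\[
s_t=\sum_kp_{ik}\,\mathbb I\{|y_{\beta_i(t)}(t-1)-y_k(t-1)|\ge\delta_3\}.
\]
Moreover $\sum_kp_{ik}\,\mathbb I\{F_{ik}\}\le\min\{1,\sum_{t\le T}s_t\}$. By
\eqref{eq:union},
\begin{equation}\label{eq:quiet}
\sum_kp_{ik}\,\mP(F_{ik})\le2\,\mP(\tau\le T)\le\frac{4\varepsilon}{c_2}.
\end{equation}

\medskip\noindent
\emph{Step 3: the final mean is concentrated.}
Take $h$ from Proposition \ref{prop:persist}, and put
$\nu_{ik}=\pi_ip_{ik}\min\{h_i^2,h_k^2\}$. These weights are symmetric, and
$\nu_{ik}\le\pi_ih_i^2p_{ik}$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,k}\nu_{ik}=1-\frac12\sum_{i,k}\pi_ip_{ik}|h_i^2-h_k^2|
\ge1-\sqrt{2\cE(h)}\ge\frac9{10}.
\]
So the pairs with both vertices persistent have $\nu$-weight at least $7/10$.
By \eqref{eq:quiet}, the sum of $\nu_{ik}(\mP(F_{ik})+\mP(F_{ki}))$ over these
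pairs is at most $8\varepsilon/c_2$. Hence there is a deterministic pair
$(i,k)$ with $p_{ik}>0$ and
\[
\mP(F_{ik}\cup F_{ki})\le12\varepsilon/c_2 .
\]

The increment of $y_i+y_k$ in step $t$ equals
\[
q\big(y_{\beta_i(t)}(t-1)-y_k(t-1)\big)+q\big(y_{\beta_k(t)}(t-1)-y_i(t-1)\big).
\]
Outside $F_{ik}\cup F_{ki}$, the total change of $y_i+y_k$ up to time $T$ is
thus at most $2T\delta_3=\delta_2$. Let $u=(y_i(0)+y_k(0))/2$. If in addition
$|y(T)|_W<\eta$, then \eqref{eq:edge} gives
\[
|M(y(T))-u|<2\eta+\delta_2/2\le\delta_2 .
\]
Comparing with \eqref{eq:anti}, we conclude that
$\varepsilon+12\varepsilon/c_2\ge c_0b/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $M(y)=0$, then \eqref{eq:energy} gives
$\mE\|Ky\|_2^2\le(1-2q(1-q)g)\|y\|_2^2$. Subtracting $M(Ky)\1$ from $Ky$ can
only decrease its norm. Iteration and Jensen's inequality give the upper bound,
as in \cite{GK}.

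For the lower bound, suppose first that $g>g_0$. The map induced by $K$ on
$\mR^N/\mR\1$ has determinant of modulus at least
$\min\{1-q,|1-2q|\}^{N-1}$. Hence
\[
\gamma\ge\log\min\{1-q,|1-2q|\}\ge-Cg/b .
\]

Now let $g\le g_0$, and fix $y(0)\notin W$. Divide time into rounds by setting
$\sigma_0=0$ and
\[
\sigma_{k+1}=\min\big\{t>\sigma_k:\ t=\sigma_k+T\ \text{ or }\
|y(t)|_W<\eta\,|y(\sigma_k)|_W\big\}.
\]
Condition on the past at time $\sigma_k$. By Proposition \ref{prop:trial} and
monotonicity, the next round has expected length at least $cbT$. Its loss
$\log(|y(\sigma_k)|_W/|y(\sigma_{k+1})|_W)$ is at most $\log(1/\eta)$ plus the
loss in its last step. By Lemma \ref{lem:loss}, the expected loss is at most
$\log(1/\eta)+C\log(NT)\le C\log N$.

For a fixed network the lengths and losses are bounded, because $K$ has
finitely many realizations and each is invertible. The strong law for
martingale differences therefore gives, a.s.,
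\[
\liminf_k\frac{\sigma_k}k\ge cbT,\qquad
\limsup_k\frac1k\log\frac{|y(0)|_W}{|y(\sigma_k)|_W}\le C\log N .
\]
Since $T\ge c\log N/g$, it follows that
\[
\limsup_t\frac1t\log|y(t)|_W\ge-\frac{Cg}b\quad\text{a.s.}
\]
Finally, $|y(t)|_W\le\|(I-J)K(t)\cdots K(1)y(0)\|_\infty$. Reversing the order
of the factors does not change the expected logarithm of the norm. So, by the
Furstenberg--Kesten theorem, $(I-J)K(t)\cdots K(1)$ also has exponent
$\gamma$. This proves $\gamma\ge-Cg/b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graphs}]
For uniform gossip on a graph with degrees $d_i$ we have
$\pi_i=d_i/d_{\max}$. Thus $d_{\max}B(f)$ is the number of ordered adjacent
pairs with $f_i+f_j\ne0$, which we call bad pairs.

We also have $g\ge N^{-3}$. To see this, take an eigenvector $v$ for
$\lambda_2$ with $\|v\|_\infty=1$. Follow a path from a vertex with $|v_i|=1$
to a vertex where $v$ has the opposite sign. This shows that the sum of
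$(v_i-v_j)^2$ over the edges is at least $1/N$, while
$\sum_id_iv_i^2\le N^2$.

So \eqref{eq:ass} holds with $\kappa=\max\{3,\Delta\}$ in (a), and with
$\kappa=3$ in the other cases. It remains to bound $b$.

(a) Clearly $b\ge1/\Delta$.

(b) Let $d$ be the degree, and let $f_i\ne0$. For each of the $d$ neighbors
$j$ of $i$, the pair $(i,j)$ is bad if $f_j=0$, and the pair $(j,j)$ is bad
otherwise. Hence $b=1$.

(c) Consider the bipartite double cover, which has an edge from $(i,0)$ to
$(j,1)$ for each ordered adjacent pair $(i,j)$. Every edge leaving the set
\[
\{(i,0):f_i=1\}\cup\{(j,1):f_j=-1\}
\]
corresponds to a bad pair, and if $B(f)>0$ there is such an edge. The
components of the cover are simple, $d$-regular and vertex-transitive. By
Mader's theorem \cite{mader}, a connected graph with these properties is
$d$-edge-connected. So there are at least $d$ bad pairs, and $b=1$.

(d) For $f\ne0$,
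\[
4B(f)\ge\sum_{i,j}p_{ij}(f_i+f_j)^2=2f^\top(I+P)f\ge2(1+\lambda_N).
\]
Hence $b\ge(1+\lambda_N)/2$.
\end{proof}

\section{Examples}\label{sec:ex}

Two examples with explicit rates show that the restrictions on $q$ are needed.

Let $N=2$ and $p_{12}=p_{21}=p$, so that $g=2p$. In each step $y_1-y_2$ is
multiplied by $1$, $1-q$ or $1-2q$, according to the number of agents that
choose each other. Therefore
\[
\gamma=2p(1-p)\log(1-q)+p^2\log|1-2q| .
\]
For $p=1$ this equals $\frac12\log(1-2q(1-q)g)$, so the logarithmic upper
bound in \eqref{eq:main} is attained. For $p=1/2$ we have $g=b=1$, and
\eqref{eq:ass} holds for every $\kappa\ge1$. Hence any admissible constant
satisfies
\[
C(q,\kappa)\ge\frac12\log\frac1{1-q}+\frac14\log\frac1{|1-2q|}.
\]
It must blow up both as $q\to1/2$ and as $q\to1$.

The failure at $q=1/2$ is not limited to small networks or large gaps. Take
the hypercube $\{0,1\}^m$, for which $g=2/m$ and $b=1$. With positive
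probability, in $m$ consecutive steps all agents send along the first
coordinate, then along the second, and so on. For $q=1/2$ the product of these
updates is $J$. This is the familiar finite-time averaging schedule, see
\cite{shi}. It occurs eventually a.s., so $\gamma=-\infty$. For each other
$q$, Corollary \ref{cor:graphs}(c) shows that $-\gamma$ is of order $1/m$.

\section{Summary and open problems}\label{sec:conc}

For synchronous gossip with $q\neq1/2$, the spectral gap gives the correct
order of the a.s.\ rate on bounded degree graphs, on vertex-transitive graphs,
and on regular graphs with a loop at each vertex. On these networks, sharper
versions of the bounds in \cite{GK} can gain only in the constant. We have not
tried to optimize $C$, and the proof gives a value far too large for numerical
use.

We do not know whether the conditions \eqref{eq:ass} or the factor $1/b$ are
necessary. For an arbitrary connected $d$-regular graph we only know that
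$b\ge1/d$, so Theorem \ref{thm:main} gives $\gamma\ge-C(q)\,d\,g$. The obstacle
to removing $d$ is visible when the graph differs from a bipartite one in a few
edges. The sign vector of the bipartition then decays like $|1-2q|^t$, with no
splits, until one of these edges is used. Our argument restarts from the worst
possible vector, and so it has to pay for this behavior. We expect that the
process comes close to such vectors too rarely for them to affect the order of
the rate.

\begin{conjecture}
For each $q\in(0,1)\setminus\{1/2\}$ there is $C(q)$ such that uniform gossip
on every connected regular graph satisfies $\gamma\ge-C(q)\,g$.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste,
\emph{Sobolev inequalities in disguise}, Indiana Univ. Math. J., 44 (1995),
pp.~1033--1074.

\bibitem{benezit} F. B\'en\'ezit, V. Blondel, P. Thiran, J. N. Tsitsiklis and
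M. Vetterli, \emph{Weighted gossip: Distributed averaging using non-doubly
stochastic matrices}, in Proc. IEEE ISIT, 2010, pp.~1753--1757.

\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, \emph{Randomized
gossip algorithms}, IEEE Trans. Inform. Theory, 52 (2006), pp.~2508--2530.

\bibitem{DR} M. Desai and V. Rao, \emph{A characterization of the smallest
eigenvalue of a graph}, J. Graph Theory, 18 (1994), pp.~181--194.

\bibitem{FH} P. Frasca and J. M. Hendrickx, \emph{On the mean square error of
randomized averaging algorithms}, Automatica, 49 (2013), pp.~2496--2501.

\bibitem{FK} H. Furstenberg and H. Kesten, \emph{Products of random matrices},
Ann. Math. Statist., 31 (1960), pp.~457--469.

\bibitem{G22} B. Gerencs\'er, \emph{Computable convergence rate bound for ratio
consensus algorithms}, IEEE Control Syst. Lett., 6 (2022), pp.~3307--3312.

\bibitem{GG} B. Gerencs\'er and L. Gerencs\'er, \emph{Tight bounds on the
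convergence rate of generalized ratio consensus algorithms}, IEEE Trans.
Automat. Control, 67 (2022), pp.~1669--1684; arXiv:1901.11374.

\bibitem{GK} B. Gerencs\'er and M. Kornyik, \emph{Low complexity convergence
rate bounds for the synchronous gossip subclass of push-sum algorithms}, IEEE
Control Syst. Lett., 8 (2024), pp.~1283--1288; arXiv:2307.06157.

\bibitem{GK25} B. Gerencs\'er and M. Kornyik, \emph{Low complexity convergence
rate bounds for push-sum algorithms with homogeneous correlation structure},
arXiv:2507.16601, 2025.

\bibitem{GK26} B. Gerencs\'er and M. Kornyik, \emph{On convergence rate bounds
for Markovian push-sum algorithms}, arXiv:2611.30824, 2026.

\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali, \emph{Mixing time bounds
via the spectral profile}, Electron. J. Probab., 11 (2006), pp.~1--26.

\bibitem{iutzeler} F. Iutzeler, P. Ciblat and W. Hachem, \emph{Analysis of
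sum-weight-like algorithms for averaging in wireless sensor networks}, IEEE
Trans. Signal Process., 61 (2013), pp.~2802--2814.

\bibitem{kempe} D. Kempe, A. Dobra and J. Gehrke, \emph{Gossip-based
computation of aggregate information}, in Proc. 44th IEEE FOCS, 2003,
pp.~482--491.

\bibitem{mader} W. Mader, \emph{Minimale $n$-fach kantenzusammenh\"angende
Graphen}, Math. Ann., 191 (1971), pp.~21--28.

\bibitem{PJ} V. Yu. Protasov and R. M. Jungers, \emph{Convex optimization
methods for computing the Lyapunov exponent of matrices}, arXiv:1201.3218,
2012.

\bibitem{shi} G. Shi, B. Li, M. Johansson and K. H. Johansson,
\emph{Finite-time convergent gossiping}, IEEE/ACM Trans. Netw., 24 (2016),
pp.~2782--2794.

\bibitem{touri} B. Touri and A. Nedi\'c, \emph{Product of random stochastic
matrices}, IEEE Trans. Automat. Control, 59 (2014), pp.~437--448.

\end{thebibliography}

\end{document}
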